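# ON THE LIMITS OF DISTRIBUTION FUNCTION ESTIMATION NEAR AN END POINT: A MINIMAX GUMBEL LAW AND CONFIDENCE BANDS OF HALF WIDTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much smoothing can gain near the right end point when errors are standardized, for densities on $[0,1]$ that are $\beta$-Hölder and bounded away from zero. Over all estimators, the minimax limit law of the largest standardized error is the Eicker–Jaeschke Gumbel law raised to the power $1/(2\beta+1)$. One estimator attains it for every $\beta$. For a continuously differentiable density and a nonrandom global bandwidth, the best power for the generalized reflection estimator of Almi and Sayah is $1/2$, whereas plain reflection reaches $1/3$. We also construct a confidence band that is valid for every continuous distribution on $[0,1]$ and every $n\ge16$. On the above Hölder classes it is asymptotically half as wide as the Eicker–Jaeschke band at distance $n^{-t}$ from the end point, for $1/(2\beta+1)<t<1$. Both the factor $1/2$ and the threshold $1/(2\beta+1)$ are optimal.

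**Keywords:** Boundary effects, Cumulative distribution function, Confidence band, Minimax lower bound, Adaptation.

**AMS Subject Classification:** 62G05, 62G15, 62G20.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a continuous distribution function $F$ on $[0,1]$, and let $F_n$ be their empirical distribution function (EDF). When $F$ has a smooth density $f$, one may prefer the estimator of Nadaraya [20],
$$F_C(x)=\frac1n\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big),\qquad K(x)=\int_{-\infty}^xk(t)\,dt,$$
with kernel $k$ and bandwidth $h$. If $f(1)\ne0$, its bias at $x=1-ch$, $0\le c<1$, is of order $h$. Following the generalized reflection approach of Koláček and Karunamuni [17], Almi and Sayah [1] reduce this bias to $O(h^2)$ by using, at these points,
$$F_G(x)=F_C(x)+\frac1n\sum_{i=1}^nK\Big(\frac{x-2+g(X_i)}{h}\Big),\qquad g(t)=t-t(1-t)^2\int_{-1}^{-c}K. \tag{1}$$
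The choice $g(t)=t$ gives the plain reflection estimator $F_R$. Second order boundary bias is also obtained with boundary kernels [23, 24] and with Szász–Mirakyan smoothing [19].

The order of the bias does not separate these methods, and it does not tell us how far they are from the best possible. Near the end point the sampling noise shrinks, so we measure each error against the standard deviation of the EDF at the same point. Put
$$T(\hat F)=\sup\left\{\frac{\sqrt n\,|\hat F(x)-F(x)|}{\sqrt{F(x)(1-F(x))}}:\ \frac1n\le1-F(x)\le\frac12\right\}.$$
Fix $z\in\mathbb R$ and write
$$v=\sqrt{2\log\log n},\qquad u_n=\frac{v^2+\frac12\log\log\log n-\frac12\log(4\pi)+z}{v},\qquad \Psi(a)=\exp(-2ae^{-z}).$$
The theory of Eicker [11] and Jaeschke [16] gives $P(T(F_n)\le u_n)\to\Psi(1)$. It also gives a confidence band of width about $2v\sqrt{F(1-F)/n}$. The refined bands of Owen [21] and of Dümbgen and Wellner [9] have this same first order width where $1-F(x)=n^{-t}$, $0<t<1$.

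For the unweighted uniform distance the EDF is asymptotically minimax [10], and for integrated squared error smoothness improves only the second order term [13]. Cai, Hu and Ramdas [6] recently proved lower bounds for the tail widths of anytime-valid bands, in the worst case over all continuous distributions. For densities and regression functions, a band valid on a large class cannot adapt its rate to a smoother class [18, 12]. To our knowledge, it has not been determined what smoothness can gain for $T$, or for the tail width of a band valid for all continuous $F$.

We answer both questions for $\beta$-Hölder densities bounded away from zero. Let $\gamma=1/(2\beta+1)$.

1. Among bands valid for all continuous $F$, the optimal width at distance $n^{-t}$ from the end point, relative to the Eicker–Jaeschke width, is $1$ for $0<t<\gamma$ and $1/2$ for $\gamma<t<1$.
2. The minimax limit of $P(T(\hat F)\le u_n)$ over all estimators is $\Psi(\gamma)$.

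One construction, which does not use $\beta$, attains both bounds. Its key property is that the largest error of the midpoint between the EDF and an independent pilot is, up to a small term, at most half of their observable distance.

Assessing a pilot on a second sample is a familiar idea for confidence balls [22], and symmetry and concentration are used to calibrate confidence regions in [3]. Data-driven switching from the EDF to a fitted tail appears in [14]. Our lower bound $1/2$ uses a sparse prior taken from the detection boundary of Ingster [15] and of Donoho and Jin [8].

Section 2 contains the construction and the optimality theorems. Section 3 places $F_C$, $F_G$ and $F_R$ on the same scale, and Section 4 concludes.

## 2. Main results

We use the following assumptions, each only where it is stated.

- $C_1$: $F\in\mathcal C$, the class of all continuous distributions on $[0,1]$.
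- $C_2$: $F\in\Sigma(\beta,L)$, where $\beta>0$ and $L>1$. This means that $f\ge1/L$ on $[0,1]$ and $\|f\|_\beta\le L$. Here, with $r=\lceil\beta\rceil-1$, $\|f\|_\beta$ is the largest of $\|f\|_\infty,\dots,\|f^{(r)}\|_\infty$ and the Hölder constant of order $\beta-r$ of $f^{(r)}$. We call $F$ *interior* if both inequalities are strict.
- $C_3$: $k$ is a bounded symmetric probability density with support $[-1,1]$. The bandwidth $h\to0$ is nonrandom and does not depend on $x$.

We work with distances to the end point. The variables $Y_i=1-X_i$ have distribution function $S(y)=1-F(1-y)$ and EDF $S_n$. Put $\sigma(y)^2=S(y)(1-S(y))/n$. Under $C_2$ they have density $s(y)=f(1-y)$, and $y/L\le S(y)\le Ly$.

An estimator $\hat F$ is identified with $\hat S(y)=1-\hat F(1-y)$. For $F_n$ this is the left limit of $S_n$, which almost surely gives the same value of $T$.

A *band* is a family of possibly empty intervals $I(y)$ whose end points are jointly measurable in $y$ and the data. It *covers* if $S(y)\in I(y)$ for all $y$. Its normalized width at distance $n^{-t}$ is
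$$w(t)=\frac{|I(n^{-t})|}{2v\,\sigma(n^{-t})}.$$

Let $\nu_n$ be the uniform empirical process, so that $\sqrt n(S_n-S)=\nu_n\circ S$. Let $B$ denote a Brownian bridge. We rely on five published results.

- **(R1)** [16] The statistic $T_n^*=\sup_{0<t<1}|\nu_n(t)|/\sqrt{t(1-t)}$ satisfies $T_n^*/v\to1$ in probability.
- **(R2)** [7] In the time $\log(t/(1-t))$, the process $B(t)/\sqrt{t(1-t)}$ is stationary Ornstein–Uhlenbeck. On a time interval of length $(a+o(1))\log n$, $a>0$, its modulus stays below $u_n+o(1/v)$ with probability tending to $\Psi(a)$.
- **(R3)** [5] For $n\ge2$, one can couple $\nu_n$ and $B$ so that $P\big(\sqrt n\|\nu_n-B\|_\infty>12\log n+x\big)\le2e^{-x/6}$ for all $x>0$.
- **(R4)** [4] Let $M=\sup_y|\xi(y)+b(y)|<\infty$, where $\xi$ is a countable centred Gaussian family with variances at most $1$ and $b$ is nonrandom. Each one-sided deviation of $M$ from its median by more than $x$ has probability at most $\frac12e^{-x^2/2}$.
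- **(R5)** [2] Translating a symmetric convex set cannot increase its centred Gaussian measure.

### 2.1. The proposed band and estimator

For $n\ge16$ put
$$\ell=(\log n)^4,\qquad J=\lceil\log\log n\rceil,\qquad n_0=\lceil n/\log n\rceil,\qquad m=n-n_0.$$
Let $S^{(0)}$ be the EDF of the first $n_0$ variables $Y_i$, and $S^{(1)}$ that of the other $m$. Let $\omega_i$ be the value at $1/\ell$ of the $i$th Lagrange basis polynomial for the nodes $0,1,\dots,J$. The pilot and the midpoint are
$$S_P(y)=\sum_{i=1}^J\omega_iS^{(0)}(i\ell y),\qquad S_M=\tfrac12\big(S_P+S^{(1)}\big).$$

Given $q>0$ and $\eta\in(0,1)$, define the Eicker–Jaeschke band
$$[S^-(y),S^+(y)]=\{t\in[0,1]:n(S_n(y)-t)^2\le q^2t(1-t)\}$$
and the numbers
$$\lambda_1=\sqrt{2\log(2J/\eta)},\qquad \lambda_2=\frac{12\log m+6\log(4/\eta)}{\sqrt m}.$$
On each block $D_j=[n^{-j/J},n^{-(j-1)/J})$, $1\le j\le J$, compute
$$R_j=\sup_{D_j}\frac{\sqrt m\,|S^{(1)}-S_P|}{\sqrt{S^-}}+2\lambda_1+\frac{2\lambda_2}{\inf_{D_j}\sqrt{S^-}},$$
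with $R_j=\infty$ if the infimum is zero.

**The band.** For $\alpha\in(0,1)$, take $\eta=\alpha/J$ and let $q$ be the $(1-\alpha+\eta)$ quantile of $T_n^*$. For $y\in D_j$ with $R_j<\infty$, put
$$I_*(y)=[S^-(y),S^+(y)]\cap\Big\{t:|t-S_M(y)|\le\tfrac12R_j\sqrt{S^+(y)/m}\Big\}.$$
Elsewhere put $I_*(y)=[S^-(y),S^+(y)]$.

**The estimator.** Take $q=2v$ and $\eta=1/J$. Put $S_A=S_M$ on the blocks with $R_j\le4v/3$, and $S_A=S_n$ elsewhere. This defines $F_A$.

**Lemma 2.1.** *Let $t_1,t_2,\delta$ be nonrandom sequences.*

*(a) If $1/n\le t_1\le1/(4\ell)$, then $\sup_{t_1\le t\le\ell t_1}t^{-1/2}\sup_{t'\le t}|\nu_n(t')|=o_P(v)$.*

*(b) If $1/n\le t_1<t_2\le1/2$ and $\log(t_2/t_1)/\log n\to a>0$, then*
$$P\Big(\sup_{t_1\le t\le t_2}\frac{|\nu_n(t)|}{\sqrt{t(1-t)}}\le u_n+o(1/v)\Big)\to\Psi(a).$$

*(c) If $\delta\ge1/n$, then $\sup_{|t-t'|\le\delta}|\nu_n(t)-\nu_n(t')|=O_P(\sqrt\delta\log n)$.*

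*Proof.* The process $\nu_n(t)/(1-t)$ is a martingale, and $E\nu_n(t)^4\le3t^2+t/n$. Doob's inequality gives $E\sup_{t'\le t}\nu_n(t')^4\le Ct^2$ for $1/n\le t\le1/2$. Summing over $O(\log\ell)$ dyadic intervals shows that the quantity in (a) is $O_P((\log\ell)^{1/4})=o_P(v)$.

In (b), part (a) disposes of $t\le\ell/n$. For $t\ge\ell/n$, (R3) replaces $\nu_n$ by $B$ with standardized error $O_P(1/\log n)$, and (R2) applies. Part (c) follows from (R3) and the modulus of continuity of $B$. □

**Lemma 2.2.** *If $a>\gamma$, then $\sup_{0<y\le n^{-a}}|S_P(y)-S(y)|/\sigma(y)\to0$ in probability, uniformly on $\Sigma(\beta,L)$.*

*Proof.* The product formula for Lagrange polynomials gives $|\omega_i|\le\binom Ji/(i\ell)$. Also $2^J\le2\log n$ and $S(i\ell y)\le L^2i\ell S(y)$. By (R1) for the first sample, uniformly in $y$,
$$\Big|\sum_i\omega_i(S^{(0)}-S)(i\ell y)\Big|\le O_P(v)\frac{2^J}{\sqrt\ell}\sqrt{\frac{S(y)}{n_0}}=O_P\Big(\frac v{\sqrt{\log n}}\Big)\sigma(y).$$

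The function $S$ differs by at most $Ly^{\beta+1}$ from a polynomial of degree at most $\lceil\beta\rceil$ without constant term. The interpolation reproduces this polynomial once $J\ge\lceil\beta\rceil$. For large $n$ we have $J\ell y\le1$, so the bias is at most $Ly^{\beta+1}(1+2^J(J\ell)^\beta)$. After division by $\sigma(y)$ this is at most $n^{1/2-a(\beta+1/2)+o(1)}\to0$. □

### 2.2. The optimal width of a band

**Theorem 2.1 (A band of half width).**

*(i) Under $C_1$ alone, $I_*$ covers with probability at least $1-\alpha$ for every $n\ge16$.*

*(ii) Let $\beta>0$, $L>1$ and $0<a<b<1$. Uniformly on $\Sigma(\beta,L)$, the band $I_*$ satisfies $\sup_{a\le t\le b}w(t)\le1+o_P(1)$. If $a>\gamma$, it satisfies*
$$\sup_{a\le t\le b}w(t)\le\tfrac12+o_P(1).$$

*Proof.* (i) We argue for arbitrary $q$ and $\eta$. Condition on the first sample, so that $S_P$ is fixed. By (R3),
$$\|\sqrt m(S^{(1)}-S)-B\circ S\|_\infty\le\lambda_2$$
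outside an event of probability at most $\eta/2$. For each block with $\inf_{D_j}S>0$, put
$$M_j^\pm=\sup_{D_j}\frac{|B\circ S\pm\sqrt m(S_P-S)|}{\sqrt S}.$$
By right continuity these are suprema over a countable set. Since $B$ and $-B$ have the same law, $M_j^+$ and $M_j^-$ have a common median. The Gaussian variances are at most $1$, so (R4) gives
$$P(M_j^+>M_j^-+2\lambda_1)\le e^{-\lambda_1^2/2}=\frac{\eta}{2J}.$$

Now observe that
$$2(S_M-S)=(S^{(1)}-S)+(S_P-S),\qquad S^{(1)}-S_P=(S^{(1)}-S)-(S_P-S).$$
Hence, with probability at least $1-\eta$, all these blocks satisfy
$$\sup_{D_j}\frac{2\sqrt m\,|S_M-S|}{\sqrt S}\le\sup_{D_j}\frac{\sqrt m\,|S^{(1)}-S_P|}{\sqrt S}+2\lambda_1+\frac{2\lambda_2}{\inf_{D_j}\sqrt S}.$$
If $S\ge S^-$, the right side is at most $R_j$, and every block with $R_j<\infty$ has $\inf_{D_j}S>0$. Therefore, with probability at least $P(T_n^*\le q)-\eta$,
$$S^-\le S\le S^+,\qquad |S_M-S|\le\tfrac12R_j\sqrt{S/m}\ \text{ on each }D_j\text{ with }R_j<\infty. \tag{2}$$
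The choice of $q$ and $\eta$ for the band gives (i).

(ii) For either choice of $(q,\eta)$ in Section 2.1, we have $q=O(v)$, $\lambda_1=o(v)$ and $\lambda_2=O(\log n/\sqrt n)$. Take $0<a'<a$ and $b<b'<1$, with $a'>\gamma$ if $a>\gamma$. For large $n$, every block meeting $[n^{-b},n^{-a}]$ lies in $[n^{-b'},n^{-a'}]$.

On this larger interval, $S\to0$ and $nS\ge n^{1-b'}/L$. By (R1), $S_n/S\to1$ there uniformly in probability. Solving the quadratic inequality that defines $S^\pm$ gives
$$S^\pm=S(1+o_P(1)),\qquad S^+-S^-=2q\sigma(1+o_P(1)).$$
For the band, $q/v\to1$ by (R1). This proves the first assertion.

If $a>\gamma$, Lemma 2.2, (R1) for the second sample and $m/n\to1$ give
$$\max\{R_j:D_j\text{ meets }[n^{-b},n^{-a}]\}\le v(1+o_P(1)). \tag{3}$$
Thus $|I_*|\le R_j\sqrt{S^+/m}\le v\sigma(1+o_P(1))$ on $[n^{-b},n^{-a}]$. □

The next theorem shows that neither constant can be lowered, even on a small fixed proportion of the scales. For given $a<b$, write
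$$\mathcal N(c,\varepsilon)=\big\{\operatorname{Leb}\{t\in[a,b]:w(t)<c\}\ge\varepsilon\big\}.$$

**Theorem 2.2 (Lower bounds for all bands).** *Suppose that a sequence of bands satisfies*
$$\liminf_n\inf_{F\in\Sigma(\beta_0,L)}P_F(I\text{ covers})\ge1-\alpha.$$
*Let $0<a<b<1/(2\beta_0+1)$ and $\varepsilon>0$.*

*(i) If $c<1/2$, then $\limsup_nP_{F_0}(\mathcal N(c,\varepsilon))\le\alpha$ for every interior $F_0\in\Sigma(\beta_0,L)$.*

*(ii) If $c<1$, then $\limsup_n\inf_{F\in\Sigma(\beta_0,L)}P_F(\mathcal N(c,\varepsilon))\le\alpha$.*

*Proof.* We may assume $c>0$. Fix an interior $F_0$, with associated $f_0,s_0,S_0,\sigma_0$. In (ii) the uniform distribution will do. In (i) choose $c<r<1/2$ and $\kappa=3/4$. In (ii) choose $c<r<1$ and $0<\kappa<1-r^2$. In both cases $\kappa+r^2<1$. Choose $\delta>0$ with $c'=(1-\delta)r>c$, and put
$$\mu=rv,\qquad p=(\log n)^{-\kappa}.$$

*Step 1: the prior.* Smooth compactly supported functions with integral zero are dense in $L^2(0,\infty)$. So there is such a function $\psi$, supported in some $(e^{-d_0},e^{d_0})$, with $\int\psi^2<1$ and $\int_0^1\psi>1-\delta$. Put $\psi_y(x)=\sqrt{f_0(1)/y}\,\psi(x/y)$. As $y\to0$,
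$$\int\frac{\psi_y^2}{s_0}\to\int\psi^2<1,\qquad \int_0^y\psi_y\ge(1-\delta)\sqrt{S_0(y)},\qquad \|\psi_y\|_{\beta_0}\le Cy^{-\beta_0-1/2}. \tag{4}$$

On the scale $\log y$, cut $[n^{-b},n^{-a}]$ into $N=O(\log n)$ cells of a fixed length $d$ and a shorter remainder. The *core* of a cell consists of its points at distance at least $d_0$ from both ends. Take $d$ so large that, for large $n$, the points outside the cores have total logarithmic length at most $(\varepsilon/2)\log n$.

Independently in each cell, with probability $p$, add to $s_0$ one *spike* $\pm\mu n^{-1/2}\psi_y$. The sign is fair and $\log y$ is uniform on the core. The total perturbation has norm at most $CNv\,n^{-1/2+b(\beta_0+1/2)}\to0$. So all resulting distributions lie in $\Sigma(\beta_0,L)$ for large $n$, and $\sigma/\sigma_0\to1$ uniformly. Let $Q$ be the joint law of the spikes and the data.

Each spike has integral zero and is supported in its own cell. The value of $S$ at its centre $y$ therefore does not depend on the other cells. By (4), the values for the two signs differ by at least $2c'v\sigma_0(y)$.

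*Step 2: the posterior.* The likelihood ratio with respect to $F_0$ is the product, over the spikes present, of
$$\mathcal L_y^\pm=\prod_{i=1}^n\Big(1\pm\frac{\mu\,\psi_y(Y_i)}{\sqrt n\,s_0(Y_i)}\Big).$$
Hence the cells are independent under the posterior. For cell $j$ let $Z_j=1-p+p\bar{\mathcal L}_j$, where $\bar{\mathcal L}_j$ is the average of $\mathcal L_y^\pm$ over the sign and the core. The posterior density of a spike with a given sign, with respect to $\log y$, is at least $p\mathcal L_y^\pm/(2dZ_j)$.

Call a point $y$ in the core of cell $j$ *regular* if
$$Z_j\le2\qquad\text{and}\qquad\min_\pm\mathcal L_y^\pm\ge e^{-\mu^2/2}=(\log n)^{-r^2}.$$
Under $F_0$, Markov's inequality gives $P(Z_j>2)\le p$. Also $\log\mathcal L_y^\pm$ has mean $-\frac12\mu^2(\int\psi^2+o(1))$ and variance $O(\mu^2)$. By Chebyshev's inequality, $y$ is regular with probability tending to one, uniformly in $y$.

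Regularity depends only on the observations that fall in the cell. Their law is the same as under $F_0$ whenever that cell has no spike, which has prior probability $1-p\to1$. So the same conclusion holds under $Q$. By Fubini's theorem and Markov's inequality, with $Q$-probability tending to one, the irregular core points have logarithmic length at most $(\varepsilon/4)\log n$.

*Step 3: a narrow band misses a spike.* Let $\mathcal N_0$ be the event $\mathcal N(c',\varepsilon)$ computed with $\sigma_0$. It depends only on the data. On $\mathcal N_0$ and the event of Step 2, the regular core points with $|I(y)|<2c'v\sigma_0(y)$ have logarithmic length at least $(\varepsilon/4)\log n$. At each of them, $I(y)$ excludes the value given by at least one sign.

Let $\pi_j$ be the posterior probability that cell $j$ has a spike whose value is excluded at its centre. Then
$$\sum_j\pi_j\ge\frac{\varepsilon}{16d}(\log n)^{1-\kappa-r^2}\to\infty.$$
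The posterior probability of coverage is at most $\prod_j(1-\pi_j)\to0$. Consequently
$$Q(\mathcal N_0)\le Q(I\text{ does not cover})+o(1)\le\alpha+o(1). \tag{5}$$
Since $c<c'$, for large $n$ we have $\mathcal N(c,\varepsilon)\subset\mathcal N_0$ for every $F$ in the support of the prior. This proves (ii).

*Step 4: in case (i) the prior cannot be detected.* Take two independent draws from the prior, with likelihood ratios $\mathcal L,\mathcal L'$ and perturbations $n^{-1/2}\sum_j\zeta_j$ and $n^{-1/2}\sum_j\zeta_j'$. Then
$$E_{F_0}\mathcal L\mathcal L'=\Big(1+\frac1n\sum_j\int\frac{\zeta_j\zeta_j'}{s_0}\Big)^n\le\exp\sum_j\int\frac{\zeta_j\zeta_j'}{s_0}.$$
The $j$th integral vanishes unless both draws have a spike in cell $j$, and it is at most $\mu^2$ by (4). The second moment of the mixture likelihood ratio is therefore at most
$$(1+p^2e^{\mu^2})^N\le\exp\big(C(\log n)^{2r^2-1/2}\big)\to1.$$
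So the laws of the data under $Q$ and under $F_0$ have total variation distance tending to zero. Now (5) gives (i). □

**Corollary 2.1.** *Among bands with coverage at least $1-\alpha$ on $\mathcal C$, the optimal normalized width on $\Sigma(\beta,L)$, in the sense of Theorems 2.1 and 2.2, is $1$ for $0<t<\gamma$ and $1/2$ for $\gamma<t<1$. The lower bound $1/2$ holds at each $F\in\Sigma(\beta,L)$ separately.*

*Proof.* For $t<\gamma$, use Theorem 2.2(ii) with $\beta_0=\beta$. Every $F\in\Sigma(\beta,L)$ is interior to $\Sigma(\beta_0,2L)$ when $\beta_0\le\min(\beta,1)$. Taking $\beta_0$ small, Theorem 2.2(i) applies to any $[a,b]\subset(0,1)$. Theorem 2.1 gives attainment. □

**Remark 2.1.** The threshold on $b$ in Theorem 2.2 cannot be raised. If $a>1/(2\beta_0+1)$, Lemma 2.2 shows that the intervals $S_P(y)\pm\sqrt{y/n}$, $y\le n^{-a}$, cover with probability tending to one, uniformly on $\Sigma(\beta_0,L)$. Their normalized width tends to zero.

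### 2.3. The minimax limit law

**Theorem 2.3 (Minimax Gumbel law).** *For all $\beta>0$, $L>1$ and $z\in\mathbb R$,*
$$\lim_n\ \sup_{\hat F}\inf_{F\in\Sigma(\beta,L)}P_F\big(T(\hat F)\le u_n\big)=\lim_n\inf_{F\in\Sigma(\beta,L)}P_F\big(T(F_A)\le u_n\big)=\exp\Big(-\frac{2e^{-z}}{2\beta+1}\Big),$$
*where the supremum is over all estimators. Moreover $P_F(T(F_A)\le T(F_n))\to1$ uniformly on $\mathcal C$.*

*Proof. Attainment.* With $q=2v$ and $\eta=1/J$, the event (2) has probability tending to one, uniformly on $\mathcal C$. On this event, at points with $S\le1/2$ in a block with $R_j\le4v/3$,
$$|S_A-S|\le\tfrac23v\sqrt{2n/m}\,\sigma\le0.95\,v\sigma$$
for large $n$. On the other blocks $S_A=S_n$. Lemma 2.1(b) gives $T(F_n)/v\to1$, so the last assertion follows.

Now let $F\in\Sigma(\beta,L)$ and $\gamma<a<b<1$. By (3), with probability tending to one, every block meeting $[n^{-b},n^{-a}]$ has $R_j\le4v/3$. The standardized error of $S_A$ can then exceed $u_n$ only where that of $S_n$ does, and only where $S\ge n^{-a}/L$ or $S\le Ln^{-b}$. Lemma 2.1(b) yields
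$$\limsup_n\sup_FP_F(T(F_A)>u_n)\le\big(1-\Psi(a)\big)+\big(1-\Psi(1-b)\big).$$
Let $a\downarrow\gamma$ and $b\uparrow1$.

*A submodel for the lower bound.* Fix $0<a<\gamma$. Put $\rho=1/\log n$ and $y_j=n^{-a}(1+\rho)^{j-1}$. Let $N=O(\log^2n)$ be the last index with $y_N\le1/4$. Take a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Define
$$e_j(y)=\chi\Big(\frac{y-y_j}{\rho y_j}\Big),\qquad V=\operatorname{span}\Big\{e_j-\int_0^1e_j:\ j\le N\Big\}\subset L^2[0,1].$$
Let $\phi=(\phi_1,\dots,\phi_N)$ be an orthonormal basis of $V$.

A function in $V$ is constant on $[0,y_1]$ and on $[y_{N+1},1]$. On $[y_j,y_{j+1}]$ it is a linear combination of $1$ and $e_j$. Rescaling this two-dimensional space gives $\|\phi_i^{(r)}\|_\infty\le C_r(\rho n^{-a})^{-r-1/2}$ for every integer $r\ge0$. By interpolation, $\|\phi_i\|_\beta\le C(\rho n^{-a})^{-\beta-1/2}$.

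Consider the densities
$$s_\theta=1+n^{-1/2}\theta\cdot\phi,\qquad\theta\in\Theta=[-\log^5n,\log^5n]^N.$$
Since $a<\gamma$, there is $c>0$ with $\|s_\theta-1\|_\beta\le n^{-c}$ on $\Theta$ for large $n$. These distributions therefore belong to $\Sigma(\beta,L)$. Give $\theta$ the uniform prior on $\Theta$.

*The posterior.* Put $U=n^{-1/2}\sum_i\phi(Y_i)$ and $\Gamma=n^{-1}\sum_i\phi(Y_i)\phi(Y_i)^\top$. Under $s_\theta$,
$$EU=\theta,\qquad \operatorname{Var}U_i\le2,\qquad |E\Gamma_{ij}-\delta_{ij}|\le n^{-c},\qquad \operatorname{Var}\Gamma_{ij}\le\frac{2\|\phi_i\|_\infty^2}{n}\le n^{a-1+o(1)}.$$
The log-likelihood at $\vartheta\in\Theta$ equals $\vartheta\cdot U-\frac12\vartheta^\top\Gamma\vartheta\,(1+O(n^{-c}))$. Both $N$ and the diameter of $\Theta$ are bounded by powers of $\log n$. Chebyshev's inequality therefore shows that the following hold with joint probability tending to one:

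- the log-likelihood is $\vartheta\cdot U-\frac12|\vartheta|^2+o(1)$, uniformly on $\Theta$;
- $|U|_\infty\le\log^5n-\log^2n$.

For the second statement, note that $|\theta|_\infty>\log^5n-2\log^2n$ has probability $O(N/\log^3n)$, and $|U-\theta|_\infty>\log^2n$ has probability $O(N/\log^4n)$.

When both statements hold, the normal law with mean $U$ and identity covariance gives $\Theta$ mass $1-o(1)$. The posterior density is then at most $1+o(1)$ times this normal density.

Put $\Phi(y)=\int_0^y\phi$ and $\tau_j=\sqrt{y_j(1-y_j)}$, so that $S_\theta(y)=y+n^{-1/2}\theta\cdot\Phi(y)$. The event $T(\hat F)\le u_n$ implies
$$\max_{j\le N}\frac{|\sqrt n(\hat S(y_j)-y_j)-\theta\cdot\Phi(y_j)|}{\tau_j}\le u_n(1+n^{-c}).$$
By (R5), for every estimator, the prior average of $P_\theta(T(\hat F)\le u_n)$ is at most
$$P\Big(\max_{j\le N}|\xi\cdot\Phi(y_j)|/\tau_j\le u_n(1+n^{-c})\Big)+o(1), \tag{6}$$
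where $\xi$ is standard normal in $\mathbb R^N$ and the $o(1)$ does not depend on the estimator.

*The Gaussian limit.* Let $W$ be white noise on $[0,1]$. Realize $\xi_i=W(\phi_i)$ and $B(y)=W(\mathbb 1_{[0,y]}-y)$. Then $\xi\cdot\Phi(y)$ is $W$ applied to the projection of $\mathbb 1_{[0,y]}-y$ on $V$. Hence
$$\operatorname{Var}\big(B(y_j)-\xi\cdot\Phi(y_j)\big)\le\|\mathbb 1_{[0,y_j]}-e_j\|_2^2\le\rho y_j.$$
The maximum in (6) thus differs from $\max_j|B(y_j)|/\tau_j$ by $O_P(\sqrt{\rho\log N})=o_P(1/v)$.

The grid has spacing $O(\rho)$ in Ornstein–Uhlenbeck time. Passing to the supremum over $[y_1,y_N]$ therefore costs another $O_P(\sqrt{\rho\log N})$. By (R2), expression (6) tends to $\Psi(a)$. Letting $a\uparrow\gamma$ completes the proof. □

## 3. Comparison with existing estimators

We compare estimators through the exponent $a$ in the limit $\Psi(a)=\Psi(1)^a$. A smaller exponent is better.

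**Theorem 3.1.** *Assume $C_3$, and let $f$ be positive and continuously differentiable on $[0,1]$. Put $a_C=1$, $a_G=1/2$ and $a_R=1/3$. Let $E$ be one of $C,G,R$.*

*(i) If $h=n^{-a_E}$, then $P(T(F_E)\le u_n)\to\Psi(a_E)$.*

*(ii) For every bandwidth satisfying $C_3$, $\limsup_nP(T(F_E)\le u_n)\le\Psi(a_E)$, provided that $f'(1)\ne0$ when $E=R$. If $f'(1)\ne0$, the bound $\Psi(1/3)$ holds for every estimator that equals $F_C$ on $[h,1-h]$.*

*(iii) If $h\asymp n^{-1/3}$, there is $c_0>0$ with $P(T(F_G)\ge c_0n^{1/3})\to1$.*

*Proof.* Choose $L$ with $F\in\Sigma(1,L)$. In the variable $y$,
$$S_C(y)=\int S_n(y-ht)k(t)\,dt,\qquad S_R(y)=S_C(y)-S_C(-y),\qquad S_G=S_R+\Delta.$$
Here $\Delta(y)=0$ for $y\ge h$. For $y=ch<h$, formula (1) gives
$$\Delta(y)=\frac1n\sum_{i=1}^n\int_c^1k(t)\,\mathbb 1\big\{Y_i<h(t-c)\le Y_i+A(c)Y_i^2(1-Y_i)\big\}\,dt,\qquad A(c)=\int_{-1}^{-c}K.$$
Each summand lies in $[0,\|k\|_\infty h]$ and vanishes for $Y_i\ge h$. Thus
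$$0\le\Delta\le\|k\|_\infty hS_n(h),\qquad 0\le S_C-S_R\le S_n(h). \tag{7}$$
Throughout, $y$ is restricted to $1/n\le S(y)\le1/2$.

*Away from the boundary.* For $y\ge\ell\max(h,1/n)$, all the estimators equal $S_C$. Lemma 2.1(c) and Taylor's formula give, uniformly,
$$\frac{|S_C(y)-S_n(y)|}{\sigma(y)}\le O_P\Big(\frac1{\log n}\Big)+Ch^2\sqrt{n/y}. \tag{8}$$

*Proof of (i).* Here $1/n\le h\le n^{-1/3}$, so (8) is $o_P(1/v)$. By Lemma 2.1(b), it suffices to show that the standardized error is $o_P(v)$ for $y\le\ell h$.

For $h\le y\le\ell h$, this follows from Lemma 2.1(a) and
$$|S_C(y)-S(y)|\le\sup_{y'\le2y}|S_n(y')-S(y')|+Lh^2.$$

For $y\le h$, write $S_R(y)=\int_{-y}^y\hat s$, where $\hat s$ is the kernel density estimator of the $Y_i$. Its variance is at most $C/(nh)$. By the Cauchy–Schwarz inequality, uniformly in $y\le h$,
$$|S_R(y)-ES_R(y)|^2\le2y\int_{-h}^h(\hat s-E\hat s)^2=O_P(y/n).$$
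Also $E\hat s(x)+E\hat s(-x)=\int s(|x-ht|)k(t)\,dt$. So the bias of $S_R(y)$ is at most $Lhy\le L\sqrt{y/n}$, and its standardized error is $O_P(1)$.

Since $\sigma\ge1/(2n)$, (7) adds $O_P(nh^2)$ for $F_G$ and $O_P(nh)$ for $F_C$. Each is $O_P(1)$ at the stated bandwidth.

*Proof of (ii) and (iii).* By passing to subsequences, assume that $\log(1/h)/\log n\to a\in[0,\infty]$.

Suppose first that $a\ge a_E$, and take $0<a'<a_E$. Since $a_E\ge1/3$, (8) is $o_P(1/v)$ on $y\ge n^{-a'}$. Lemma 2.1(b) gives the bound $\Psi(a')$, and we let $a'\uparrow a_E$.

Suppose now that $a<a_E$. We show that $T(F_E)$ exceeds a positive power of $n$ with probability tending to one. Let $S(y_*)=1/n$. Then $y_*/h\to0$, $\sigma(y_*)\le1/n$ and $nh\to\infty$. Below, $c_1$ denotes a positive constant.

- For $F_C$, we have $S_C(y_*)\ge S_C(0)$. The latter is an average of independent variables in $[0,1]$ with mean at least $c_1h$. By Chebyshev's inequality, $T(F_C)\ge c_1nh/2-1$ with probability tending to one.
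- For $F_G$, put $c=y_*/h$ and $x=h(t-c)$. For $h\le1/2$, the indicator in $\Delta(y_*)$ equals one whenever $x-A(c)x^2/8\le Y_i<x$. Hence
$$E\Delta(y_*)\ge\frac{A(c)h^2}{8L}\int_c^1(t-c)^2k(t)\,dt\ge c_1h^2.$$
The summands are at most $\|k\|_\infty h$, so the relative variance is $O(1/(nh))$. As $S_R\ge0$, we get $T(F_G)\ge c_1nh^2/2-1$ with probability tending to one. This also proves (iii).
- For $F_R$, or any estimator equal to $F_C$ on $[h,1-h]$, take $y=h$. The bias there is $-\frac12f'(1)h^2\int t^2k+o(h^2)$, and the variance is $O(h/n)$. So $T\ge c_1\sqrt{nh^3}-O_P(1)$. □

TABLE 1. Best exponent for a positive $C^1$ density with $f'(1)\ne0$, under $C_3$

| Estimator | Exponent | Attained with |
|---|---|---|
| EDF $F_n$ | $1$ | |
| Classical kernel $F_C$ | $1$ | $h=n^{-1}$ |
| Generalized reflection $F_G$ of [1] | $1/2$ | $h=n^{-1/2}$ |
| Boundary kernels [23, 24] | at least $1/3$ | |
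| Plain reflection $F_R$ | $1/3$ | $h=n^{-1/3}$ |
| $F_A$, if also $F\in\Sigma(\beta,L)$ | at most $1/(2\beta+1)$ | no knowledge of $\beta$ |

**Remark 3.1.** The transformation in (1) leaves a missing mass $1-F_G(1)=\Delta(0)$ of order $h^2$. This is why $F_G$ loses to $F_R$. The value $1/2$ comes from comparing this mass with the cut-off $1/n$ in the definition of $T$.

**Remark 3.2.** The truncated normal and truncated exponential densities studied in [1] satisfy $C_2$ for every $\beta$, with a suitable $L$. For them, $P(T(F_A)\le u_n)\to1$ for every $z$, and $w(t)\le\frac12+o_P(1)$ for $I_*$ at every $t\in(0,1)$. The other two densities in [1] vanish at an end point and do not satisfy $C_2$.

## 4. Conclusions

For $\beta$-Hölder densities bounded away from zero, the gain from smoothing near the end point has two exact limits. The exponent in the Gumbel law of the largest standardized error can be lowered from $1$ to $1/(2\beta+1)$, and no further. A band valid for all continuous distributions can be narrowed by a factor of two at distances $n^{-t}$ with $1/(2\beta+1)<t<1$, and by no more. For positive $C^1$ densities and nonrandom global bandwidths, the estimator of [1] reaches only the exponent $1/2$, while plain reflection reaches $1/3$, the minimax value for $\beta=1$.

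The coverage of $I_*$ is a finite sample result. The other results are asymptotic on an iterated logarithmic scale, and we claim no numerical gain at moderate sample sizes. The estimator $F_A$ need not be monotone.

## References

[1] Almi, N., Sayah, A., (2024), On kernel distribution function estimation near end points, TWMS J. App. and Eng. Math., 14, pp. 775-786.

[2] Anderson, T. W., (1955), The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, Proc. Amer. Math. Soc., 6, pp. 170-176.

[3] Arlot, S., Blanchard, G., Roquain, E., (2010), Some nonasymptotic results on resampling in high dimension, I: Confidence regions, Ann. Statist., 38, pp. 51-82.

[4] Borell, C., (1975), The Brunn–Minkowski inequality in Gauss space, Invent. Math., 30, pp. 207-216.

[5] Bretagnolle, J., Massart, P., (1989), Hungarian constructions from the nonasymptotic viewpoint, Ann. Probab., 17, pp. 239-256.

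[6] Cai, L., Hu, Q., Ramdas, A., Asymptotic anytime-valid simultaneous confidence regions for distribution functions, arXiv:2612.50959.

[7] Darling, D. A., Erdős, P., (1956), A limit theorem for the maximum of normalized sums of independent random variables, Duke Math. J., 23, pp. 143-155.

[8] Donoho, D., Jin, J., (2004), Higher criticism for detecting sparse heterogeneous mixtures, Ann. Statist., 32, pp. 962-994.

[9] Dümbgen, L., Wellner, J. A., (2023), A new approach to tests and confidence bands for distribution functions, Ann. Statist., 51, pp. 260-289.

[10] Dvoretzky, A., Kiefer, J., Wolfowitz, J., (1956), Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator, Ann. Math. Statist., 27, pp. 642-669.

[11] Eicker, F., (1979), The asymptotic distribution of the suprema of the standardized empirical processes, Ann. Statist., 7, pp. 116-138.

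[12] Genovese, C., Wasserman, L., (2008), Adaptive confidence bands, Ann. Statist., 36, pp. 875-905.

[13] Golubev, G. K., Levit, B. Y., (1996), On the second order minimax estimation of distribution functions, Math. Methods Statist., 5, pp. 1-31.

[14] Grama, I., Spokoiny, V., (2008), Statistics of extremes by oracle estimation, Ann. Statist., 36, pp. 1619-1648.

[15] Ingster, Yu. I., (1997), Some problems of hypothesis testing leading to infinitely divisible distributions, Math. Methods Statist., 6, pp. 47-69.

[16] Jaeschke, D., (1979), The asymptotic distribution of the supremum of the standardized empirical distribution function on subintervals, Ann. Statist., 7, pp. 108-115.

[17] Koláček, J., Karunamuni, R. J., (2011), A generalized reflection method for kernel distribution and hazard functions estimation, J. Appl. Probab. Statist., 6, pp. 73-85.

[18] Low, M. G., (1997), On nonparametric confidence intervals, Ann. Statist., 25, pp. 2547-2554.

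[19] Lyu, G., Ouimet, F., Feng, C., (2026), Asymptotic properties of the multivariate Szász–Mirakyan estimator for cumulative distribution functions on the nonnegative orthant, arXiv:2601.18178.

[20] Nadaraya, E. A., (1964), Some new estimates for distribution functions, Theory Probab. Appl., 9, pp. 497-500.

[21] Owen, A. B., (1995), Nonparametric likelihood confidence bands for a distribution function, J. Amer. Statist. Assoc., 90, pp. 516-521.

[22] Robins, J., van der Vaart, A., (2006), Adaptive nonparametric confidence sets, Ann. Statist., 34, pp. 229-253.

[23] Tenreiro, C., (2013), Boundary kernels for distribution function estimation, REVSTAT, 11, pp. 169-190.

[24] Tenreiro, C., (2015), A note on boundary kernels for distribution function estimation, arXiv:1501.04206.
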